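# Convexify, then decide: the best latent coordinate for finite-horizon barrier crossing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A layered controller translates a plant into a fixed linear world model and optimizes there. For minimum-energy barrier crossing in a scalar double well, one such translation is known to be optimal asymptotically but generally not at finite horizons. This paper asks which translation is best. Among static changes of state, input and time, one that is optimal at every horizon exists if and only if the drift has positive slope on the crossing interval, and it uses the drift itself as the latent state. For an arbitrary double well, we find the exact infimum of the energy over all asymptotically optimal translations: it is the optimal energy of a second plant, obtained by convexifying the dissipation curves of the first. For given endpoints, a single coordinate, unique up to scale and possibly flat in places, attains this infimum at all horizons at once. We also give a sharp bound, uniform in the horizon, on the resulting loss. Finally, we show that a logistic world model removes the loss for $C^2$ drifts with one nondegenerate hump on the starting side and a small crossing margin, and we characterize the smooth drift-preserving translations that are optimal for all horizons and margins around a connected barrier in any dimension.

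## I. Introduction

Recordings in prefrontal cortex and hippocampus suggest that the brain separates the structure shared by a family of problems from the details of each one [2]. If behavior is also close to optimal [3], a general decision rule must be supplied with a representation on which it performs well. It is then natural to ask what that representation should be.

In control terms, such a representation is a change of state, input and time that brings the plant to a normal form [4]. These changes distort the cost, and their relation to optimal control has mostly been studied for a given linearizing transformation [5]. Transformations that preserve whole families of extremals up to reparametrization are classical in mechanics [6], and appear in inverse optimal control as projective equivalences [7]. That theory concerns exact equivalence. It does not say which transformation to use when no exact one exists.

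De Oliveira [1] recently studied this issue for minimum-energy barrier crossing in a scalar double well $\dot x=f(x)+u$. He takes the distance to the barrier as the latent state, and rescales input and time so that every plant becomes $dz/ds=z+d$. The resulting layered controller is asymptotically optimal as the horizon grows. At a finite horizon it is optimal only if $f$ is linear on the crossing interval [1, Thms. 4 and 5]. The same world model, however, can be reached through any increasing latent coordinate. We therefore ask: *how much of the finite-horizon loss is forced by the layered architecture, and which representation loses the least?*

We first show that no loss is forced while the crossing stays in the spinodal region $\{f'>0\}$. There the coordinate $z=f(x)$ is exactly optimal at every horizon.

Our main result, Theorem 2, treats arbitrary double wells. Record the energy dissipated by the uncontrolled plant as a function of time, and replace this curve by its convex envelope. The optimal energy of the resulting plant equals the infimum of the layered energy over all asymptotically optimal translations. The best coordinate depends on the endpoints but not on the horizon. The construction is a form of ironing [8], and the principle that one isotonic regression solves a whole family of convex problems goes back to Barlow and Brunk [9]. What is new here is that the choice of a latent coordinate reduces to a problem of this kind.

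We then bound the loss sharply, and ask whether a different world model avoids it. Linear models of higher dimension do not extend exactness at all horizons beyond the spinodal region, while a logistic model does so for single-hump drifts. We close with the corresponding rigidity theorem for plants in $\mathbb R^n$.

## II. Theoretical framework

### A. The barrier-crossing problem

Let $\dot x=f(x)+u$, with $f\in C^1(\mathbb R)$, be a double well in the sense of [1], with its barrier at the origin. Thus $f$ has stable zeros $x_1<0<x_2$, $f(0)=0<f'(0)$, and $xf(x)>0$ on $(x_1,x_2)\setminus\{0\}$. Fix an initial state $x_0>0$ and a margin $\varepsilon>0$ with
$$K:=[-\varepsilon,x_0]\subset(x_1,x_2).$$
Let $V_\tau$ be the least energy $J=\frac12\int_0^\tau u^2dt$ needed to steer $x(0)=x_0$ to $x(\tau)\le-\varepsilon$. For $\mu>0$, set
$$w_\mu:=\sqrt{f^2+2\mu},\quad u_\mu:=-f-w_\mu,\quad T(\mu):=\int_K\frac{dx}{w_\mu},\quad \Phi(\mu):=\int_K(f+w_\mu)\,dx .$$
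Since $f=O(|x|)$, the map $T$ is a decreasing bijection of $(0,\infty)$. The optimality of $u_\mu$ is [1, Thms. 1 and 2]. We need it in a quantitative form.

**Lemma 1 (Excess energy).** *For every feasible input and every $\mu>0$,*
$$J\ge\Phi(\mu)-\mu\tau+\frac12\int_0^\tau\big(u-u_\mu(x)\big)^2dt,\tag{1}$$
*with equality if $x(\tau)=-\varepsilon$. Hence $V_\tau=\max_{\mu>0}[\Phi(\mu)-\mu\tau]$, and the unique optimal crossing is $\dot x=-w_\mu(x)$ with $T(\mu)=\tau$.*

*Proof:* The function $G(x):=-\int_{-\varepsilon}^xu_\mu$ is increasing, with $G(-\varepsilon)=0$ and $G(x_0)=\Phi(\mu)$. Since $u_\mu f+\frac12u_\mu^2=\mu$,
$$\tfrac12u^2+\tfrac{d}{dt}G(x)=\tfrac12(u-u_\mu)^2-\mu .$$
Integrating gives (1). The other claims follow by taking $\mu=T^{-1}(\tau)$. ∎

The lemma holds, with the same proof, for any continuous drift that is $O(|x|)$ at the origin.

A crossing $\dot x=-v(x)$ with speed $v>0$ has duration and energy
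$$\tau=\int_K\frac{dx}{v},\qquad J=\int_K\frac{(v+f)^2}{2v}\,dx=V_\infty+\int_K\frac{(v-|f|)^2}{2v}\,dx,\tag{2}$$
where $V_\infty:=2\int_0^{x_0}f\,dx=\lim_{\tau\to\infty}V_\tau$ [1, Thm. 3].

### B. Translations

We now allow any static transformation into the world model.

**Definition 1 (Translation).** *A translation consists of $\psi\in C^1(K)$ with $\psi(0)=0$ and $\psi'>0$, and continuous functions $\alpha>0$, $\beta>0$ and $\gamma$, such that*
$$z=\psi(x),\qquad ds=\alpha(x)\,dt,\qquad u=\beta(x)\,d+\gamma(x)$$
*transform the plant into $dz/ds=z+d$. Equivalently, $\alpha=\beta\psi'$ and $f+\gamma=\beta\psi$.*

The decision stage steers $z$ from $\psi(x_0)$ to $\psi(-\varepsilon)$ in a prescribed latent time, minimizing $\frac12\int d^2ds$. By Lemma 1 it applies
$$d=-z-\sqrt{z^2+2\nu},\tag{3}$$
where $\nu>0$ encodes the latent horizon. The plant then moves with speed
$$v=\beta\sqrt{\psi^2+2\nu}.\tag{4}$$
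By (2), $\nu\mapsto\tau$ is a decreasing bijection of $(0,\infty)$. A translation therefore gives exactly one layered controller for each physical horizon. As in [1], we compare controllers at equal physical horizons.

**Proposition 1 (Asymptotically optimal translations).** *The layered energy tends to $V_\infty$ as $\tau\to\infty$ if and only if $\gamma\equiv0$.*

*Proof:* As $\nu\to0$, Fatou's lemma in (2) gives $\liminf (J-V_\infty)\ge\int_K\gamma^2/(2\beta|\psi|)\,dx$. Conversely, if $\gamma\equiv0$, then $0\le v-|f|\le\beta\sqrt{2\nu}$, so the last integrand in (2) is at most $\beta\sqrt{2\nu}/2$. ∎

We call translations with $\gamma\equiv0$ *drift-preserving*. They are determined by the *barrier coordinate* $\psi$, which is otherwise arbitrary:
$$\beta=\frac f\psi,\qquad v=\sqrt{f^2+2\nu\beta^2},\qquad u=-f-v.\tag{5}$$
We write $J_\psi(\tau)$ for the layered energy. The translation of [1] is $\psi(x)=x$.

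### C. Weak coordinates

The condition $\psi'>0$ is open, so the best coordinate need not satisfy it. A *weak coordinate* is a continuous nondecreasing $\psi$ such that $f=\beta\psi$ for some continuous $\beta>0$ on $K$. The feedback (5) and the energy $J_\psi(\tau)$ remain well defined. The weak coordinates that we will construct are approximated by true ones, uniformly in the horizon.

**Lemma 2 (Approximation).** *Let $\psi$ be a weak coordinate equal to $f$ near $0$. For every $\eta>0$ there is a barrier coordinate $\tilde\psi$ with $J_{\tilde\psi}(\tau)\le(1+\eta)J_\psi(\tau)$ for all $\tau>0$.*

*Proof:* Extend $\psi$ by constants, mollify at scale $1/n$, subtract the value at $0$, and add $x/n$. The resulting barrier coordinates $\psi_n$ converge to $\psi$ uniformly on $K$ and in $C^1$ near $0$. Hence $\psi_n/\psi\to1$ uniformly. Given $c>1$, take $n$ with $c^{-1}\le\beta_n^2/\beta^2\le c$.

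At equal horizons $\nu_n\le c\nu$, since otherwise the new speed would be larger everywhere. Thus $\nu_n\beta_n^2\le c^2\nu\beta^2$.

By (2), the energy density is $e(m)=(v+f)^2/(2v)$, where $v=\sqrt{f^2+2m}$ and $m=\nu\beta^2$. It increases with $m$. Since $v+f$ is nonnegative and concave in $m\ge0$, and $v$ is increasing, $e(c^2m)\le c^4e(m)$. Hence $J_{\psi_n}\le c^4J_\psi$. ∎

## III. The best translation

### A. Exact commutation

We begin with the case in which layering costs nothing.

**Theorem 1 (The drift as latent state).** *For a translation, the following are equivalent:*

1. *the layered controller is optimal at two distinct finite horizons;*
2. *it is optimal at every horizon;*
3. *$\gamma\equiv0$ and $\psi=cf$ for a constant $c>0$.*

*If $\gamma\equiv0$, one horizon suffices in 1). Such a translation exists if and only if $f'>0$ on $K$.*

*Proof:* By Lemma 1 and (4), the layered controller with parameter $\nu$ is optimal if and only if
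$$\beta^2(\psi^2+2\nu)=f^2+2\mu\quad\text{on }K\tag{6}$$
for some $\mu>0$. Subtracting (6) for two values of $\nu$ shows that $\beta$ is constant. Evaluating at $x=0$ gives $\beta^2\nu=\mu$, and then $\beta\psi=f$. This proves that 1) implies 3).

If $\gamma\equiv0$, then (6) reads $\nu\beta^2=\mu$. This holds for one $\nu$, or for all, exactly when $\beta=f/\psi$ is constant. Finally, $cf$ is a barrier coordinate exactly when $f'>0$ on $K$. ∎

The exact translation is thus $z=f(x)$, $ds=f'(x)\,dt$, $u=d$. For the cubic $f=x-x^3$ it is available whenever $x_0,\varepsilon<1/\sqrt3$. Beyond that range its clock would have to run backward.

### B. The convexified plant

The replacement for $f$ is built from the uncontrolled dynamics. Let $\xi_\pm(\sigma)$, $\sigma\le0$, solve $\xi'=f(\xi)$ with $\xi_+(0)=x_0$ and $\xi_-(0)=-\varepsilon$. These trajectories parametrize the two halves of $K\setminus\{0\}$, and tend exponentially to $0$ as $\sigma\to-\infty$. Define the *power* and the *dissipation curve* of each by
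$$P_\pm(\sigma):=f(\xi_\pm(\sigma))^2,\qquad W_\pm(\sigma):=\int_{-\infty}^\sigma P_\pm=\int_0^{\xi_\pm(\sigma)}f\,dx .$$
Let $\hat W_\pm$ be the greatest convex minorant of $W_\pm$ on $(-\infty,0]$, and let $\hat P_\pm:=\hat W_\pm'$. Set
$$\psi^\star(\xi_\pm(\sigma)):=\pm\sqrt{\hat P_\pm(\sigma)},\qquad\psi^\star(0):=0.\tag{7}$$
We drop the subscripts in statements that hold on both sides.

**Lemma 3 (Structure of the envelope).** *$\hat W=W$ near $-\infty$ and at $0$. The function $\hat P$ is continuous, positive, nondecreasing, and constant on each component of $\{\hat W<W\}$. Consequently $\psi^\star$ is a weak coordinate equal to $f$ near $0$.*

*Proof:* Since $f'(0)>0$ and $f$ has no other zero in $K$, there is $\sigma_1<0$ such that $P$ increases on $(-\infty,\sigma_1]$ and $P\ge P(\sigma_1)$ on $[\sigma_1,0]$. The tangent to $W$ at any $\sigma\le\sigma_1$ then lies below $W$, so $\hat W=W$ on $(-\infty,\sigma_1]$.

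On $[\sigma_1-1,0]$, $\hat W$ is therefore the convex envelope of a $C^1$ function on a compact interval. Such an envelope is $C^1$, agrees with the function at the endpoints, and is affine on each component of the set where it lies strictly below it. Finally, $\hat P$ is positive because it is nondecreasing and equals $P$ near $-\infty$. ∎

On each component of $\{\hat W<W\}$, the value of $\hat P$ is the time average of $P$. This is Maxwell's equal-area rule, applied to the squared speed of the free flow.

Define the *convexified plant* $\dot y=\hat f(y)+u$ by
$$\chi(x):=\int_0^x\frac{\psi^\star}{f},\qquad\hat f(\chi(x)):=\psi^\star(x),$$
with $\hat f$ extended by constants outside $\chi(K)$. Its drift is continuous, nondecreasing, and equal to $f$ near $0$. Its free trajectories are $\chi\circ\xi_\pm$, so its powers are $\hat P_\pm$ and its dissipation curves are $\hat W_\pm$. Let $\hat V_\tau$ be its least energy for crossing $\chi(K)$ in time $\tau$, which Lemma 1 gives explicitly.

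### C. One coordinate for all horizons

We can now identify the loss that no choice of coordinate avoids.

**Theorem 2 (Translation and optimization commute up to convexification).** *Fix a double well and a crossing interval $K$.*

1. *For every weak coordinate $\psi$ and every $\tau>0$,*
$$J_\psi(\tau)\ \ge\ J_{\psi^\star}(\tau)\ =\ \hat V_\tau .$$
*Equality at a single horizon forces $\psi=c\psi^\star$ for a constant $c>0$.*
2. *For every $\eta>0$, one barrier coordinate satisfies $J_\psi(\tau)\le(1+\eta)\hat V_\tau$ for all $\tau$. In particular, $\hat V_\tau$ is the infimum of the layered energy over all asymptotically optimal translations.*
3. *If $f$ is nondecreasing on $K$, then $\hat V_\tau=V_\tau$ for all $\tau$. Otherwise $\hat V_\tau>V_\tau$ for all $\tau$.*

*Proof:* We describe a crossing by the ratio of the free speed to the controlled speed. For the layered controller, this is
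$$\theta:=\frac{|f|}{v}=\frac{|\psi|}{\sqrt{\psi^2+2\nu}}\in(0,1),\qquad x\neq0.\tag{8}$$
Regard $\theta$ as a function of $\sigma$ along each of $\xi_\pm$. Since $\psi$ is nondecreasing, *$\theta$ is nondecreasing in $\sigma$ on both sides*.

Let $h(\theta):=(1-\theta)^2/(2\theta)$, which is convex and decreasing on $(0,1]$. Substituting $|dx|=|f|\,d\sigma$ in (2) gives
$$\tau=\sum_\pm\int_{-\infty}^0\theta\,d\sigma,\qquad J_\psi(\tau)=V_\infty+\sum_\pm\int_{-\infty}^0P\,h(\theta)\,d\sigma.\tag{9}$$
Near $-\infty$, both $\theta$ and $\sqrt P$ are comparable to $|\xi|$, so these integrals and those below converge.

Let $\mu$ be the multiplier of the optimal crossing of the convexified plant at horizon $\tau$. Its speed ratio is
$$\hat\theta:=\sqrt{\hat P/(\hat P+2\mu)} .$$
That plant has the same asymptotic value, since $2\hat W_+(0)=2W_+(0)=V_\infty$. The same substitution therefore gives
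$$\tau=\sum_\pm\int_{-\infty}^0\hat\theta\,d\sigma,\qquad\hat V_\tau=V_\infty+\sum_\pm\int_{-\infty}^0\hat P\,h(\hat\theta)\,d\sigma.\tag{10}$$

We compare (9) and (10) in two steps. First, $W-\hat W$ vanishes near $-\infty$ and at $0$, so Stieltjes integration by parts gives
$$\int(P-\hat P)\,h(\theta)\,d\sigma=\int(W-\hat W)\,d\big[-h(\theta)\big].$$
Second, using $\hat P+2\mu=\hat P/\hat\theta^2$,
$$\big[\hat Ph(\theta)+\mu\theta\big]-\big[\hat Ph(\hat\theta)+\mu\hat\theta\big]=\frac{\hat P}2\Big(\frac1\theta+\frac\theta{\hat\theta^2}-\frac2{\hat\theta}\Big)=\frac{\hat P(\theta-\hat\theta)^2}{2\theta\hat\theta^2}.$$
After integration and summation over both sides, the terms $\mu\theta$ and $\mu\hat\theta$ cancel because the horizons agree. Hence
$$J_\psi(\tau)-\hat V_\tau=\sum_\pm\int(W-\hat W)\,d\big[-h(\theta)\big]+\sum_\pm\int\frac{\hat P(\theta-\hat\theta)^2}{2\theta\hat\theta^2}\,d\sigma.\tag{11}$$

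*Proof of 1).* Both sums in (11) are nonnegative, because $W\ge\hat W$ and $-h(\theta)$ is nondecreasing.

For $\psi=\psi^\star$, the choice $\nu=\mu$ gives $\theta=\hat\theta$ by (7) and (8), and thus realizes the horizon $\tau$. The second sum vanishes. So does the first, since $\hat\theta$ is constant on each component of the open set $\{\hat W<W\}$.

Conversely, equality forces $\theta=\hat\theta$, that is, $\psi^2/\nu=(\psi^\star)^2/\mu$.

*Proof of 2).* Combine 1) with Lemmas 2 and 3 and Proposition 1.

*Proof of 3).* If $f$ is nondecreasing, then $W_\pm$ are convex, so $\psi^\star=f$ and the two plants coincide on $K$. If $\hat V_\tau=V_\tau$ for some $\tau$, then the layered controller of $\psi^\star$ is optimal. By Lemma 1 and (5), $f/\psi^\star$ is then constant, so $f$ is nondecreasing. ∎

The mechanism is the monotonicity of (8). A layered controller must speed up the free motion by a factor that decreases with distance from the barrier. The optimal controller speeds it up most where the drift is weakest. The two requirements conflict exactly when the drift weakens away from the barrier.

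### D. The price of layering

We next bound the ratio between layered and optimal energy. Define the *drawdown* of the drift by
$$R:=\sup\{f(x)/f(y):\ x,y\in K,\ 0<x/y\le1\}\in[1,\infty).$$
It is the largest factor by which $|f|$ falls as one moves away from the barrier. Let $\mathcal K(\rho):=\frac14(\rho+\rho^{-1})^2$, the constant in Kantorovich's inequality for condition number $\rho^2$.

**Theorem 3 (A sharp bound, uniform in the horizon).** *For every weak coordinate and every $\tau>0$,*
$$J_\psi(\tau)\le\mathcal K(\rho)\,V_\tau,\qquad\rho:=\frac{\max_K\beta}{\min_K\beta}.\tag{12}$$
*Moreover $\hat V_\tau\le\mathcal K(R)V_\tau$. For each $R\ge1$, the supremum of $\hat V_\tau/V_\tau$ over all horizons and all crossing problems with drawdown $R$ equals $\mathcal K(R)$.*

*Proof:* Put $\delta:=(\rho^2-1)/(\rho^2+1)$. Since $(1+\delta)/(1-\delta)=\rho^2$, we can choose $\mu$ so that $\omega:=\mu/(\nu\beta^2)$ takes values in $[1-\delta,1+\delta]$.

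The map $m\mapsto f+\sqrt{f^2+2m}$ is nonnegative, increasing and concave. For the layered input $u$ in (5), the ratio $u_\mu/u$ therefore lies between $1$ and $\omega$, so $|u-u_\mu|\le\delta|u|$. The equality case of (1) gives $J_\psi\le V_\tau+\delta^2J_\psi$. This is (12), because $(1-\delta^2)^{-1}=\mathcal K(\rho)$.

Next take the running maximum $\psi(x):=\operatorname{sgn}(x)\max_{0\le c\le1}|f(cx)|$. It is a weak coordinate with $1/R\le\beta\le1$. Hence $\hat V_\tau\le J_\psi(\tau)\le\mathcal K(R)V_\tau$.

*Sharpness.* Let $R>1$ and $K_n:=[-R-1,1/n]$. Choose double wells $f_n$ that increase from $-R$ to $R$ on $[-1/n,1/n]$, equal $-R$ on $[-R+1/n,-1/n]$, equal $-1$ on $[-R-1,-R]$, and are monotone on $[-R,-R+1/n]$. Each has drawdown $R$. Fix $\Delta\in(0,1)$ and set
$$\theta_1:=1-\frac{\Delta}{1+R^2},\qquad\theta_2:=1-\frac{\Delta R^2}{1+R^2}.$$
Cross $[-R,1/n]$ at speed $R/\theta_1$, and the rest of $K_n$ at speed $1/\theta_2$. The duration $\tau_n$ tends to $2-\Delta$, and (2) gives
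$$\limsup_nV_{\tau_n}\le R^2h(\theta_1)+h(\theta_2)=\frac{R^2\Delta^2}{2(1+R^2)}+O(\Delta^3).$$

The free flow travels from $-1/n$ to $-R-1$ during a time interval $I_n$ with $|I_n|\to2$ and $\int_{I_n}P\to R^2+1$. For any weak coordinate at horizon $\tau_n$, both $P$ and $h(\theta)$ are nonincreasing on $I_n$, and $\int_{I_n}\theta\le\tau_n$. For large $n$, Chebyshev's integral inequality and Jensen's inequality in (9) give
$$J_\psi(\tau_n)\ge\Big(\int_{I_n}P\Big)\,h\Big(\frac{\tau_n}{|I_n|}\Big).$$
Taking $\psi=\psi^\star$,
$$\liminf_n\hat V_{\tau_n}\ge(R^2+1)\,h(1-\Delta/2)=\frac{(R^2+1)\Delta^2}{8}+O(\Delta^3).$$
The quotient of the two bounds tends to $\mathcal K(R)$ as $\Delta\to0$. ∎

Inequality (12) also makes Theorem 1 robust. A learned coordinate that matches $f$ to relative error $\eta$ has relative excess energy $O(\eta^2)$, at every horizon.

As an example, take the cubic with $x_0=0.9$ and a negligible margin. The best coordinate equals $f$ up to $x\approx0.386$ and is constant from there on, so it saturates well before the spinodal point $1/\sqrt3$. By (2) and (5), as $\tau\to0$,
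$$\frac{J_\psi(\tau)}{V_\tau}\longrightarrow\frac1{|K|^2}\int_K\beta\,dx\int_K\frac{dx}\beta .$$
This limit is about $1.19$ for the coordinate of [1], and about $1.02$ for $\psi^\star$.

The loss becomes large, however, when the crossing starts near the bottom of a well.

**Corollary 1 (Starting near the bottom).** *For fixed $\tau$ and $\varepsilon$, $\hat V_\tau/V_\tau\to\infty$ as $x_0\to x_2$.*

*Proof:* Fix $b\in(0,x_0)$ and regard $\theta$ as a function of $x>0$. By monotonicity, $\tau\ge\theta(b)\int_b^{x_0}dx/f$. By (2), $J_\psi\ge\frac12\int_0^bv\,dx\ge\frac1{2\theta(b)}\int_0^bf\,dx$. Hence
$$\hat V_\tau\ge\frac1{2\tau}\int_0^bf\,dx\int_b^{x_0}\frac{dx}f .$$
The right side diverges, since $f$ is $C^1$ and $f(x_2)=0$. A constant-speed crossing shows that $V_\tau$ stays bounded. ∎

## IV. Other world models and higher dimensions

Theorem 2 exhausts the freedom in the coordinate. This section asks what can be gained by changing the world model, and how much of Theorem 1 survives in $\mathbb R^n$.

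### A. Linear models of higher dimension

A common remedy is to lift the plant to a larger linear model, although such liftings have known limitations [10]. Here we ask only that the lift preserve optimal crossings, and we allow a change of clock.

**Proposition 2 (Lifting does not help).** *Let $\psi:K\to\mathbb R^p$ be a $C^2$ immersion and let $\alpha\in C^1(K)$ be positive. Suppose that, at every horizon, the image of the optimal crossing under $z=\psi(x)$, $ds=\alpha\,dt$ is a trajectory of $dz/ds=Az+Bd$ that minimizes $\frac12\int|d|^2ds$ for its endpoints and duration. Then $f'>0$ on $K$.*

*Proof:* Write $z_s$ for $dz/ds$. For every $\mu$, we have $z_s-Az=-w_\mu\psi'/\alpha-A\psi\in\operatorname{ran}B$. Hence $\psi'$ and $A\psi$ lie in $\operatorname{ran}B$. Every $C^1$ curve in the affine hull $H$ of $\psi(K)$ is therefore feasible, with cheapest input $B^+(z_s-Az)$, where $B^+$ is the pseudoinverse.

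Measure lengths in $H$ by the Euclidean norm $\|\cdot\|:=|B^+\cdot|$, and put $Q(z):=|B^+Az|^2$. The image curves satisfy the Euler–Lagrange equation for variations within $H$. It has the form $z_{ss}=Mz_s+\frac12\nabla Q(z)$ with $M$ constant and skew, and it conserves $\|z_s\|^2-Q(z)$.

Write $\psi(x)=Z(\ell(x))$, where $\ell$ is arclength, $\ell(0)=0$ and $\ell'>0$. Then $\ell_s=-qw_\mu$ with $q:=\ell'/\alpha$. The component of the equation normal to the curve is
$$Z''\ell_s^2=(MZ')^\perp\ell_s+\tfrac12(\nabla Q)^\perp .$$
At each $x$ this holds for infinitely many values of $\ell_s$, so $Z''=0$. Along the curve, $Q$ is thus a polynomial of degree at most two in $\ell$.

By the conservation law, $q^2(f^2+2\mu)-Q$ is independent of $x$ for each $\mu$. Hence $q$ is constant, and $f^2$ is a polynomial of degree at most two in $\ell$. It is nonnegative and vanishes at the interior point $\ell=0$. Therefore $f=c\ell$ with $c>0$, and $f'>0$. ∎

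### B. Nonlinear scalar models

Now let the world model be $dz/ds=F(z)+d$, with $F\in C^1(\mathbb R)$ and $F(0)=0<F'(0)$. A drift-preserving translation satisfies $\alpha=\beta\psi'$ and $f=\beta F(\psi)$. Lemma 1, applied to $F$, again gives the layered speed $\sqrt{f^2+2\nu\beta^2}$. If $F$ is nondecreasing, then $F\circ\psi$ is a weak coordinate, and the lower bound $\hat V_\tau$ still applies. A model with a hump can do better.

**Theorem 4 (A logistic world model).** *A drift-preserving translation into the model $F$ is optimal at one horizon, or equivalently at all, if and only if $F\circ\psi=cf$ for a constant $c>0$. Consequently:*

1. *Suppose that $f\in C^2$, that $f'$ has exactly one zero $x_m$ in $(0,x_2)$, that $f''(x_m)<0$, and that $f'>0$ on $[-\varepsilon,0]$. Then one translation into $F(z)=z-z^2$ is optimal for every $x_0\in(0,x_2)$ and every horizon.*
2. *For every countable family of scalar world models, there is a crossing problem in a smooth double well for which no drift-preserving translation into any of them is optimal at any finite horizon.*

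*Proof:* As in Theorem 1, optimality means that $\beta$ is constant.

For 1), set
$$\psi(x):=\tfrac12+\tfrac12\operatorname{sgn}(x-x_m)\sqrt{1-f(x)/f(x_m)} .$$
Then $\psi(0)=0$ and $\psi-\psi^2=f/(4f(x_m))$. For $x\ne x_m$,
$$\psi'=\frac{|f'|}{4f(x_m)\sqrt{1-f/f(x_m)}}>0 .$$
This has a finite positive limit at $x_m$, because $f''(x_m)<0$. So $\psi$ is $C^1$ with $\psi'>0$.

For 2), let $f$ have a strict local maximum at $x'$ and a strict local minimum at $x''$, both in $(0,x_0)$. If $F\circ\psi=cf$, then $f(x'')/f(x')$ is a ratio of values of $F$ at strict local extrema. A function on $\mathbb R$ has only countably many strict local extrema, so the family provides only countably many such ratios. But $f(x'')/f(x')$ can be any number in $(0,1)$. ∎

For single-hump plants, one quadratic term in the world model thus removes the unbounded loss of Corollary 1 entirely.

### C. Plants of higher dimension

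Finally, let $\dot x=f(x)+u$ on an open set $\Omega\subset\mathbb R^n$, with $f$ smooth and energy $\frac12\int|u|^2dt$. A drift-preserving translation consists of smooth functions $\psi$ and $\alpha>0$, and a smooth vector field $k$, with
$$\nabla\psi\cdot f=\alpha\psi,\qquad\nabla\psi\cdot k=\alpha.\tag{13}$$
Then $z=\psi(x)$, $ds=\alpha\,dt$ and $u=k\,d$ give $dz/ds=z+d$.

We assume that $\Omega$ is a *slab*. This means that the barrier $\mathcal Z:=\psi^{-1}(0)$ is connected, and that the flow of $k/\alpha$ maps $\mathcal Z\times I$ diffeomorphically onto $\Omega$, for an open interval $I\ni0$. Since $\psi$ grows at unit rate along this flow, all its level sets are connected.

Consider the trajectories in $\Omega$ generated by (3), for any $\nu>0$, from a point with $\psi>0$ to a negative level of $\psi$. We call the translation *exact* if each of them has the least energy among trajectories in $\Omega$ with the same initial state, duration and final level.

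**Theorem 5 (Rigidity).** *A drift-preserving translation on a slab is exact if and only if there are a smooth function $r$ with $|\nabla r|=1$ and $r|_{\mathcal Z}=0$, a function $F$ with $F'>0$, and a constant $\kappa>0$, such that*
$$\nabla r\cdot f=F(r),\qquad\psi=F(r)/\kappa,\qquad k=\kappa\nabla r,\qquad\alpha=F'(r).$$

*Proof:* ($\Leftarrow$) Every trajectory satisfies $\dot r=F(r)+\nabla r\cdot u$, and $|\nabla r\cdot u|\le|u|$. Its energy is therefore at least the scalar optimum for the drift $F$. The layered input is $-\big(F+\sqrt{F^2+2\nu\kappa^2}\big)\nabla r$, which attains that optimum by Lemma 1.

($\Rightarrow$) When parametrized by $z=\psi$, layered trajectories solve
$$\frac{dx}{dz}=\frac k\alpha-\frac{f-k\psi}{\alpha\sqrt{\psi^2+2\nu}} .$$
The right side tends to $k/\alpha$ locally uniformly as $\nu\to\infty$. Hence, for all large $\nu$, a given point of $\Omega$ lies on a layered crossing within $\Omega$. If $\psi<0$ there, we may take it as the endpoint.

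These crossings are optimal. They therefore satisfy the Euler–Lagrange equation $\dot u=-(Df)^{\mathsf T}u$, and their final input is normal to the final level set. Since $d\neq0$, the latter condition gives $k\parallel\nabla\psi$ on $\{\psi<0\}$, and by continuity on $\mathcal Z$.

From (3), $\dot d=-\alpha d$. Substituting $u=kd$ in the Euler–Lagrange equation gives
$$(Dk)f+(Df)^{\mathsf T}k-\alpha k+d\,(Dk)k=0 .$$
At each point this holds for infinitely many $d$, so
$$(Dk)k=0,\qquad(Dk)f+(Df)^{\mathsf T}k=\alpha k.\tag{14}$$

By the first equation, the integral curves of $k$ are straight segments, along which $\kappa:=|k|$ is constant. They meet $\mathcal Z$ orthogonally. Thus $x=y+rN(y)$, where $y\in\mathcal Z$ and $r$ depend smoothly on $x$, and $N=k/|k|$ is the unit normal. Differentiating and projecting on $N$ gives $\nabla r=N(y)$. Hence $|\nabla r|=1$ and $k=\kappa\nabla r$.

With $g:=\nabla r\cdot f$, the second equation in (14) becomes
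$$\kappa\nabla g=(\alpha\kappa-\nabla\kappa\cdot f)\,\nabla r.\tag{15}$$
On $\{\psi<0\}$ we have $\nabla\psi\parallel\nabla r$. There (13) gives $g=\kappa\psi$, and (15) shows that $g$ is constant on each level set of $\psi$. So $\kappa$ is constant on a negative level set. That set meets every segment, so $\kappa$ is constant on $\Omega$.

Now (15) reads $\nabla g=\alpha\nabla r$. By (13), $g-\kappa\psi$ is then constant along the segments, and hence zero. Therefore $\kappa\nabla\psi=\alpha\nabla r$ on $\Omega$. Since the level sets of $\psi$ are connected, $r$ is a function of $\psi$ with derivative $\kappa/\alpha>0$. Inverting gives $g=\kappa\psi=F(r)$, with $F'(r)=\alpha>0$. ∎

Exactness thus requires the signed distance to the barrier to obey a scalar equation of its own. This holds for a linear saddle with one unstable mode. It also holds near a hyperbolic repelling circle whose radial dynamics depend only on the radius, whatever the angular dynamics. It fails whenever the normal expansion rate $N\cdot(Df)N$ varies along the barrier, since that rate must equal $F'(0)$.

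## V. Conclusions and future work

For scalar double wells, the finite-horizon loss found in [1] has two parts. The part $J_\psi(\tau)-\hat V_\tau$ is due to the choice of coordinate, and can be removed at all horizons by one change of representation. The part $\hat V_\tau-V_\tau$ is shared by all asymptotically optimal translations into the linear model, and vanishes exactly when the drift is nondecreasing on the crossing interval.

The best representation encodes the velocity of the free dynamics, flattened by an equal-area rule. It can be computed from two uncontrolled trajectories, without knowing the horizon. It does depend on the endpoints. The running maximum of the drift does not, and has the same worst-case guarantee.

In higher dimensions we have characterized exactness only. Whether the unavoidable loss there is again the optimal cost of a relaxed plant, and whether one representation remains best at all horizons, are open questions.
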